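\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{One-Bit Private Mechanisms with Correlated Noise Through\\ a One-Sided Spectral Condition for Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interpolated MVU (I-MVU) mechanism imitates independent Gaussian noise with one bit per coordinate. Its privacy follows from a bound on the Fisher information that holds at every natural parameter. For correlated noise the corresponding exponential family is an Ising model, and the standard spectral criterion for such a bound requires the interaction to have small operator norm. We show that a one-sided condition suffices. If the energy on $\{\pm1\}^d$ is $z^\top Jz/2$, where $J$ is positive semidefinite with diagonal at most $c/\log(2d)$, then under every external field the covariance obeys the Gaussian formula up to a factor $1+O(1/\log(2d))$. No further assumption on the rank or norm of $J$ is needed. Consequently, the Gaussian mechanism with inverse covariance $I+J$ keeps its R\'enyi privacy, up to this factor, when it is restricted to one bit per coordinate, and Glauber dynamics for the restricted mechanism contracts relative entropy at the optimal rate $\Omega(1/d)$. Both conclusions can fail at diagonal $3\pi^2/\log d$. For arbitrary covariance, under $L_1$ or $L_2$ adjacency and with input entries at most half the smallest conditional standard deviation of the noise, we give unbiased one-shot mechanisms that lose an absolute constant with one bit, or a factor $1+O(\gamma)$ with $\log_2\log(4d)+2\log_2(1/\gamma)+O(1)$ bits.
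\end{abstract}

\section{Introduction}

A client in private federated learning or analytics has to randomize a high-dimensional vector and describe the result in few bits. \citet{chaudhuri2022} proposed to design the two steps together, so that one source of randomness serves both. \citet{guo2023} made this approach scale with the I-MVU mechanism. It draws each coordinate from a small exponential family whose natural parameter is interpolated from the input. Its R\'enyi privacy is controlled by the largest Fisher information of that family, and in their experiments one bit per coordinate performs about as well as the uncompressed Gaussian mechanism.

That comparison is with independent noise, which is often far from the best Gaussian noise. If the server needs the prefix sums of a histogram with $d$ bins, suitable correlations reduce the standard deviation from order $\sqrt d$ to order $\log d$ at equal privacy \citep{fichtenberger2023}. Matrix mechanisms find such correlations for any collection of linear queries \citep{li2010,edmonds2020}. They work by making the noise very small in the directions that matter. Rounding the coordinates independently puts noise back into those directions, so a compressed mechanism that is decoded coordinate by coordinate must correlate its bits.

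There is a canonical way to do this. One-bit I-MVU is the isotropic Gaussian density restricted to the vertices of a cube, and we can restrict a correlated Gaussian density in the same way. The result is an Ising model whose external field is a linear function of the private input. The analysis of Guo et al.\ then calls for a bound on its covariance under \emph{every} external field. The standard spectral criterion for such a bound requires the eigenvalues of the interaction to lie in an interval of length less than one \citep{bauerschmidt2019,eldan2022}. Here each direction of small noise contributes a large negative eigenvalue, and there may be polynomially many of them.

Our main result is that the negative eigenvalues need no separate assumption. Let the energy be $z^\top Jz/2$, with $J\succeq0$ and $J_{ii}\le\kappa\le c/\log(2d)$ for an absolute constant $c$. For an Ising model written with a zero-diagonal interaction matrix, this holds as soon as the \emph{largest} eigenvalue is at most $c/\log(2d)$. We prove that under every external field the covariance lies within a factor $1+4\kappa$ of $(\Gamma^{-1}+J)^{-1}$ in the positive semidefinite order, where $\Gamma$ is the diagonal matrix of the variances of the bits. This gives the Gaussian privacy guarantee at all R\'enyi orders, up to the same factor. It also gives rapid mixing of Glauber dynamics, to our knowledge for the first time under a bound on the largest eigenvalue of this size alone. The order $1/\log d$ is the true threshold: we construct a phase transition at diagonal $3\pi^2/\log d$.

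We then treat arbitrary covariance matrices, for $L_1$ or $L_2$ adjacency and inputs whose entries are at most half the smallest conditional standard deviation of the noise. With $\log_2\log(4d)+2\log_2(1/\gamma)+O(1)$ bits per coordinate, an unbiased version of our mechanism has the privacy and error of the Gaussian mechanism up to $1+O(\gamma)$. A two-stage variant uses exactly one bit and loses an absolute constant. None of the mechanisms uses shared randomness. All of them need the whole input vector at once.

\section{Background}

\subsection{Differential Privacy}

For $\alpha>1$, the R\'enyi divergence between distributions with densities $p$ and $p'$ is $D_\alpha(p\,\|\,p')=\frac1{\alpha-1}\log\int p^\alpha (p')^{1-\alpha}$. A mechanism $\calM$ is $(\alpha,\epsilon)$-RDP \citep{mironov2017} if $D_\alpha(\calM(x)\,\|\,\calM(x'))\le\epsilon$ for all adjacent $x,x'$. Under \emph{$L_p$ adjacency}, two vectors are adjacent when $\|x-x'\|_p$ is at most a given sensitivity. Our bounds hold for all pairs of inputs in the domain, so they can be specialized to any adjacency relation.

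\subsection{Gaussian Mechanisms with Correlated Noise}
\label{sec:gaussian}

For $\Sigma\succ0$, the Gaussian mechanism $\calG_\Sigma(x)=\mathcal N(x,\Sigma)$ has R\'enyi divergence $\frac\alpha2(x-x')^\top\Sigma^{-1}(x-x')$. We compare other mechanisms with it in every direction and at every order.

\begin{definition}
\label{def:match}
A mechanism $\calM$ with values in $\R^d$ \emph{$L$-matches} $\calG_\Sigma$ on a set $\calX$ if, for all $x,x'\in\calX$, $a\in\R^d$ and $\alpha>1$,
\[
\E\, e^{a^\top(\calM(x)-x)}\le e^{L\,a^\top\Sigma a/2},
\qquad
D_\alpha(\calM(x)\,\|\,\calM(x'))\le \frac{L\alpha}{2}\,(x-x')^\top\Sigma^{-1}(x-x').
\]
\end{definition}

The first inequality implies that $\calM$ is unbiased with covariance at most $L\Sigma$.

\paragraph{Normalization.} We call $\Sigma$ \emph{normalized} if $\max_i(\Sigma^{-1})_{ii}=1$. This is a choice of units: the smallest standard deviation of one noise coordinate given the others equals one. A mechanism with bounded output cannot reproduce arbitrarily large variances, so for $0<\gamma\le1$ we use the target
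\[
\Sigma_\gamma=(\Sigma^{-1}+\gamma I)^{-1}.
\]
Little is lost by this. We have $\Sigma_\gamma\preceq\Sigma$, so no error increases. Under $L_1$ adjacency the RDP parameter of $\calG_\Sigma$ is proportional to the largest diagonal entry of $\Sigma^{-1}$, and under $L_2$ adjacency to its largest eigenvalue. For normalized $\Sigma$, passing to $\Sigma_\gamma$ multiplies either by at most $1+\gamma$.

\subsection{I-MVU Mechanism}

Take the mechanism of \citet{guo2023} with two grid points, one output bit and a symmetric design. After rescaling, it maps $x\in\R^d$ to $z\in\{\pm1\}^d$ with probability proportional to
\[
\exp(x^\top z)\;\propto\;\exp(-\|z-x\|_2^2/2).
\]
The Fisher information of each bit is at most one. Their analysis turns this into $D_\alpha\le\alpha\|x-x'\|_2^2/2$, which is the guarantee of $\calG_I$. The step from one coordinate to $d$ coordinates relies on independence.

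\section{Correlated I-MVU Mechanism}

\paragraph{Motivation.} Suppose the target inverse covariance is $Q=I+J$ with $J\succeq0$. Under $L_1$ adjacency the privacy cost of $J$ depends only on its diagonal, while the gain in accuracy comes from its large eigenvalues. We therefore want a condition that constrains only the diagonal. Throughout, $c\le1/100$ is a sufficiently small positive absolute constant and $\log$ is the natural logarithm.

\begin{definition}
A symmetric $d\times d$ matrix $J$ is \emph{$\kappa$-admissible} if $J\succeq0$, $\max_iJ_{ii}\le\kappa$, and $0<\kappa\le c/\log(2d)$.
\end{definition}

For example, let $\Pi$ be an orthogonal projection of rank $k$ with constant diagonal. Then $(\kappa d/k)\Pi$ is $\kappa$-admissible for $\kappa=c/\log(2d)$. It reduces the noise variance on a $k$-dimensional subspace by the factor $1+\kappa d/k$.

\paragraph{Correlated I-MVU.} Consider the exponential family on $\{\pm1\}^d$ given by
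\begin{equation}
\label{eq:family}
\Prob(z\mid\eta)=\exp\Big(\eta^\top z-\tfrac12z^\top Jz-A(\eta)\Big),\qquad\eta\in\R^d .
\end{equation}
Write $m(\eta)=\nabla A(\eta)$ for its mean, $U(\eta)=\nabla^2A(\eta)$ for its covariance, and $\Gamma(\eta)=\diag(1-m_i(\eta)^2)$. The matrix $U(\eta)$ is also the Fisher information of $\eta$. The \emph{correlated I-MVU mechanism} $\calM_J$ samples from \eqref{eq:family} with $\eta=Qx$. Equivalently, it outputs $z$ with probability proportional to $\exp(-(z-x)^\top Q(z-x)/2)$. The case $J=0$ is I-MVU.

\paragraph{Controlling bias.} Like I-MVU, the mechanism $\calM_J$ is biased. However, $\eta\mapsto m(\eta)$ is a diffeomorphism from $\R^d$ onto $(-1,1)^d$. The \emph{unbiased} version $\overline\calM_J$ uses the unique $\eta$ with $m(\eta)=x$, which minimizes the convex function $A(\eta)-\eta^\top x$.

\subsection{Extensions}
\label{sec:extensions}

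\paragraph{Several bits per coordinate.} When $\Sigma^{-1}$ is not of the form $I+J$ with $J$ admissible, we represent each coordinate by $k$ signs of smaller amplitude and transmit their sum. This takes $\lceil\log_2(k+1)\rceil$ bits. The $dk$ signs again follow \eqref{eq:family}, with a diagonal that decreases as $k$ grows.

\paragraph{Two-stage variant.} Alternatively, the client can first sample from a log-concave analogue of \eqref{eq:family} on the solid cube, and then round the sample with the Gram--Schmidt walk of \citet{bansal2018}. The rounding adds error that does not count towards privacy. This costs a constant factor, but it removes the logarithm from the condition on $J$.

\subsection{Privacy Analysis}

We first treat the model without an external field and then reduce every field to that case. All proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Zero-field analysis.} Without a field, the partition function is a Gaussian average of a product of cosines. This product can be exponentially small on average, so the region where it changes sign cannot be discarded just because its Gaussian probability is polynomially small. The first lemma supplies a \emph{relative} estimate.

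\begin{lemma}
\label{lem:cosine}
Let $0<\kappa\le c/\log(2d)$ and $n\le d$, and let $v_1,\dots,v_n\in\R^n$ satisfy $\|v_i\|_2^2\le2\kappa$. Let $g\sim\mathcal N(0,I_n)$, $s_i=v_i^\top g$, and $K=\{g:\max_i|s_i|\le\pi/4\}$. For $T\subseteq[n]$ put $F_T=\prod_{i\notin T}|\cos s_i|$. Then for every $w\in\R^n$,
\[
\E\big[e^{w^\top g}F_T\big]\le2\,e^{\|w\|_2^2/2}\;\E\big[\one_KF_T\big].
\]
\end{lemma}

On $K$ the product of cosines is positive and log-concave, and the covariance can be estimated from both sides.

\begin{lemma}
\label{lem:zero}
Let $0<\kappa\le c/\log(2d)$ and $n\le d$, and let $B\succeq0$ be an $n\times n$ matrix with diagonal at most $2\kappa$. If $\sigma\in\{\pm1\}^n$ has probability proportional to $\exp(-\sigma^\top B\sigma/2)$, then
\[
(1-\kappa^2)(I+B)^{-1}\preceq\Cov(\sigma)\preceq(1+4\kappa)(I+B)^{-1}.
\]
\end{lemma}

\paragraph{General-field analysis.} The next theorem is our main result. It determines the Fisher information of \eqref{eq:family} on the whole parameter space.

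\begin{theorem}
\label{thm:cov}
Let $J$ be $\kappa$-admissible. For every $\eta\in\R^d$,
\[
\frac1{1+4\kappa}\big(\Gamma(\eta)^{-1}+J\big)^{-1}\;\preceq\;U(\eta)\;\preceq\;(1+4\kappa)\big(\Gamma(\eta)^{-1}+J\big)^{-1}.
\]
\end{theorem}

\textbf{Proof sketch.} Given the sum of two independent samples, their difference follows a zero-field model on the coordinates where they disagree. Averaging Lemma~\ref{lem:zero} over this set of coordinates gives the theorem. The main new step is Lemma~\ref{lem:cosine}. We insert phases into the cosines and choose the phases that maximize the average of the absolute value of the product. Maximality forces the weighted Gaussian measure to be subgaussian, so it concentrates on $K$. On $K$, the Pr\'ekopa--Leindler inequality shows that zero phases do at least as well.

\begin{theorem}
\label{thm:rdp}
Let $J$ be $\kappa$-admissible and let $Q=I+J$.
\begin{enumerate}
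\item[(i)] For all $x,x'\in\R^d$ and $\alpha>1$,
\[
D_\alpha(\calM_J(x)\,\|\,\calM_J(x'))\le(1+4\kappa)\,\frac\alpha2\,(x-x')^\top Q(x-x').
\]
\item[(ii)] For $0<r<1$, the mechanism $\overline\calM_J$ $L$-matches $\calG_{Q^{-1}}$ on $[-r,r]^d$ with $L=(1+4\kappa)^3(1-r^2)^{-2}$.
\end{enumerate}
\end{theorem}

The factor $L$ tends to one as $d\to\infty$ and $r\to0$. Only the individual entries of $x$ have to be small, and $x^\top Qx$ may be much larger than $d$.

\paragraph{Arbitrary covariance.} The two constructions of Section~\ref{sec:extensions} apply to every Gaussian mechanism, through the target $\Sigma_\gamma$ of Section~\ref{sec:gaussian}.

\begin{theorem}
\label{thm:general}
There is an absolute constant $C$ such that the following hold for every normalized $\Sigma\succ0$.
\begin{enumerate}
\item[(i)] For $0<\gamma\le1$, some mechanism $(1+\gamma)$-matches $\calG_{\Sigma_\gamma}$ on $[-1,1]^d$ and has all its output coordinates in a fixed set of at most $C\log(4d)/\gamma^2$ values.
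\item[(ii)] Some mechanism with values in $\{\pm1\}^d$ $C$-matches $\calG_{\Sigma_1}$ on $[-\frac12,\frac12]^d$.
\end{enumerate}
\end{theorem}

\section{Sampling and Tightness}

\subsection{Sampling}

One step of \emph{Glauber dynamics} picks a uniformly random coordinate and resamples it given the others. For \eqref{eq:family}, this is one call to scalar I-MVU with parameter $\eta_i-\sum_{j\ne i}J_{ij}z_j$. We analyze it for a larger class that also allows an attractive interaction $H$. Our mechanisms $\calM_J$ and $\overline\calM_J$ correspond to $H=0$ and $\lambda=1$.

\begin{theorem}
\label{thm:mix}
Let $J$ be $\kappa$-admissible, let $0<\lambda\le1$, and suppose that $0\preceq H\preceq\frac{1-\lambda}{1+4\kappa}(I+J)$. For any $\eta\in\R^d$, let $\mu(z)\propto\exp(\eta^\top z+z^\top(H-J)z/2)$ on $\{\pm1\}^d$, and let $P$ be its Glauber kernel. Then for every distribution $\nu$,
\[
\KL(\nu P\,\|\,\mu)\le\Big(1-\frac\lambda{2d}\Big)\KL(\nu\,\|\,\mu).
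\]
\end{theorem}

By Pinsker's inequality, total variation error $\beta\le1/2$ is reached from any start in $\lceil\frac{2d}\lambda\log(\beta^{-2}\log(1/\mu_{\min}))\rceil$ steps, where $\mu_{\min}=\min_z\mu(z)$.

\paragraph{A one-sided spectral condition.} Let $\mu(z)\propto\exp(\eta^\top z+z^\top Wz/2)$, where $W$ is symmetric with zero diagonal and
\[
\lambda_{\max}(W)\le\kappa:=c/\log(2d).
\]
Then $J=\kappa I-W$ is $\kappa$-admissible and defines the same model. So Theorems~\ref{thm:cov} and~\ref{thm:mix} apply with no assumption on $\lambda_{\min}(W)$. In the other direction, taking $J=0$ and $\kappa\to0$ in Theorem~\ref{thm:mix} recovers the known condition $\lambda_{\max}(W)-\lambda_{\min}(W)<1$.

\subsection{Tightness}

The logarithm in the definition of admissibility cannot be removed.

\begin{theorem}
\label{thm:tight}
Let $k$ be a sufficiently large odd integer and $d=k^3$. There is a matrix $J\succeq0$ with diagonal at most $3\pi^2/\log d$ and $J\one=0$ such that
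\[
\one^\top U(0)\one\ge d^{4/3}/32 .
\]
Hence, for every $\alpha>1$, the order-$\alpha$ divergence between $\calM_J(0)$ and $\calM_J(t\one)$ is at least $d^{1/3}/32$ times that of $\calG_{(I+J)^{-1}}$ in the limit $t\to0$. Moreover, Glauber dynamics at $\eta=0$ has mixing time $\exp(\Omega(\sqrt d))$.
\end{theorem}

\section{Related Work}

\paragraph{Privacy-aware compression.} The MVU and I-MVU mechanisms \citep{chaudhuri2022,guo2023}, the distributed discrete Gaussian \citep{canonne2020,kairouz2021} and the Poisson binomial mechanism \citep{chen2022pbm} draw their privacy noise independently across the transmitted coordinates. Any of them can be applied to $\Sigma^{-1/2}x$. The server must then apply $\Sigma^{1/2}$, and the alphabet must cover the entries of $\Sigma^{-1/2}x$, which can be polynomially larger than those of $x$. \citet{kalinin2026} post-process the Gaussian mechanism by rounding to a randomly shifted grid. \citet{qiu2026} interpolates log-probabilities in several dimensions under pure metric privacy. The passage from a uniform Fisher information bound to RDP that we use is due to Guo et al.

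\paragraph{Correlated rounding.} The Gram--Schmidt walk \citep{bansal2018} rounds a point of the cube with subgaussian error. For recent connections between discrepancy and privacy, see \citet{nikolov2026} and \citet{dupre2026}. A natural baseline is to run $\calG_{\Sigma_1}$, clip at amplitude of order $\sqrt{\log d}$, and apply the walk. It is slightly biased, and its variance bound loses a factor $\log d$. Theorem~\ref{thm:general}(ii) removes both defects. Its proof combines existing tools and does not use Theorem~\ref{thm:cov}.

\paragraph{Ising models with negative eigenvalues.} The two-sided spectral condition was developed by \citet{bauerschmidt2019}, \citet{eldan2022} and \citet{anari2022}. One or a bounded number of negative outlier eigenvalues are treated by \citet{koehler2022}, \citet{anari2024} and \citet{mikulincer2025}. Those works cover some models that ours does not, whereas we allow any number of outliers subject to a small diagonal. \citet{kondratiev2013} give a one-sided criterion of a different kind, which asks that $1-e^{-\phi}$ be positive definite for the pair potential $\phi$.

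\paragraph{Sources of the techniques.} Passing to the sum and difference of two samples is the duplicate-variable method of \citet{lebowitz1974} and \citet{percus1975}. Deriving a subgaussian bound from a maximal shift is modeled on the treatment of lattice Gaussians by \citet{banaszczyk1993}. There the maximum is at zero by positive definiteness, a property that $|\cos|$ lacks. The scale $1/\log d$ parallels the smoothing parameter of \citet{micciancio2007}. Products of cosines were used to count balanced colorings of random set systems by \citet{hoberg2019}. Our route from covariance bounds to mixing follows \citet{anari2022}, \citet{chen2022loc} and \citet{bauerschmidt2019}.

\section{Conclusion}

We extended the Fisher information analysis of I-MVU from independent bits to Ising models with a positive semidefinite energy of diagonal at most $c/\log(2d)$, and showed that this order is the threshold. Below it, the Gaussian mechanism with inverse covariance $I+J$ can be restricted to one bit per coordinate with a privacy loss that vanishes as $d$ grows, and the result can be sampled by local updates.

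\paragraph{Limitations.} Several questions remain open.

1. The mechanisms see the whole vector before they output any bit. They do not cover noise that is correlated across adaptively chosen training rounds.

2. The constants are not optimized, the bit count in Theorem~\ref{thm:general}(i) is not claimed to be optimal, and we report no experiments. The RDP guarantees concern exact distributions. We do not analyze the numerical error in solving $m(\eta)=x$.

3. The matrix in Theorem~\ref{thm:tight} has operator norm exponential in the reciprocal of its diagonal. We do not know whether $\log(2d)$ can be replaced by $\log(2+\|J\|)$ in Theorem~\ref{thm:cov}.

\appendix
\section{Proofs}
\label{sec:proofs}

Vector norms are Euclidean unless marked otherwise, and the constants in $O(\cdot)$ are absolute. We use four published results.
\begin{itemize}
\item \emph{Pr\'ekopa--Leindler} (see \citealp{brascamp1976}). If $f_1,f_2,h\ge0$ are measurable and $h(\frac{x+y}2)^2\ge f_1(x)f_2(y)$ for all $x,y$, then $(\int h)^2\ge\int f_1\int f_2$. In particular, marginals of log-concave functions are log-concave.
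\item \emph{Brascamp--Lieb} \citep{brascamp1976}. If a density on a convex set is proportional to $e^{-\Phi}$ with $\nabla^2\Phi\succ0$, then $\Var f\le\E[\nabla f^\top(\nabla^2\Phi)^{-1}\nabla f]$ for smooth $f$.
\item \emph{Log-Sobolev inequality} \citep{bakry1985}. If $p\propto e^{-\Phi}$ on $\R^d$ with $\nabla^2\Phi\succeq\lambda I$, then $\KL(p'\,\|\,p)\le\frac1{2\lambda}\E_{p'}\|\nabla\log(p'/p)\|^2$ for smooth positive densities $p'$.
\item \emph{Gram--Schmidt walk} \citep{bansal2018}. If the columns of $V$ have norm at most one and $y\in[-1,1]^d$, there is a randomized algorithm returning $z\in\{\pm1\}^d$ with $\E e^{w^\top V(z-y)}\le e^{20\|w\|^2}$ for all $w$.
\end{itemize}
We also use the least-norm formula: for $\Gamma\succ0$ and any matrix $V$ with the appropriate number of columns,
\begin{equation}
\label{eq:leastnorm}
a^\top(\Gamma^{-1}+V^\top V)^{-1}a=\min\big\{b^\top\Gamma b+\|w\|^2:\ b+V^\top w=a\big\}.
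\end{equation}
Finally, put $\xi=2d\exp(-\pi^2/(64\kappa))$. Since $2d\le e^{c/\kappa}$ and $c\le1/100$,
\begin{equation}
\label{eq:small}
d^2\sqrt\xi\le\exp\Big(\frac{5c}{2\kappa}-\frac{\pi^2}{128\kappa}\Big)\le e^{-1/(20\kappa)}.
\end{equation}
Also $\kappa\le c/\log2$. So, for small enough $c$, we have $\xi\le1/2$, and each term $O(d^2\sqrt\xi)$ below is at most $\kappa^2$ in absolute value.

\begin{proof}[Proof of Lemma~\ref{lem:cosine}]
Let $V$ have columns $v_i$, and let $\varphi$ be the standard Gaussian density. For $t\in\R^n$ define
\[
Z(t)=\E\prod_{i\notin T}|\cos(s_i+t_i)|.
\]
This function is continuous and periodic, so it attains a positive maximum at some $t^*$. Translating the Gaussian gives, for all $t$ and $w$,
\begin{equation}
\label{eq:shift}
\E\Big[e^{w^\top g}\prod_{i\notin T}|\cos(s_i+t_i)|\Big]=e^{\|w\|^2/2}Z(t+V^\top w)\le e^{\|w\|^2/2}Z(t^*).
\end{equation}
By the case $t=0$, it suffices to show that $Z(t^*)\le2\,\E[\one_KF_T]$.

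By the case $t=t^*$, the probability density $\varphi\prod_{i\notin T}|\cos(s_i+t_i^*)|/Z(t^*)$ has moment generating function at most $e^{\|w\|^2/2}$. Under this density, Chernoff's bound gives the event $|s_i|>\pi/4$ probability at most $2\exp(-\pi^2/(64\kappa))$. Hence $K^c$ has probability at most $\xi\le1/2$. That is,
\[
Z(t^*)\le2\int f,\qquad\text{where}\quad f=\one_K\,\varphi\prod_{i\notin T}|\cos(s_i+t_i^*)|.
\]

Let $h=\one_K\varphi F_T$. We claim that $h(\frac{g-g'}2)^2\ge f(g)f(g')$ for all $g,g'$. We may assume that $g,g'\in K$. Then $\frac{g-g'}2\in K$, and $\varphi(\frac{g-g'}2)^2\ge\varphi(g)\varphi(g')$. For each $i$, the numbers $u=v_i^\top g+t_i^*$ and $u'=v_i^\top g'+t_i^*$ satisfy $|u-u'|\le\pi/2$. Thus $\cos(u-u')\ge0$, and
\[
|\cos u\cos u'|=\frac{|\cos(u-u')+\cos(u+u')|}2\le\frac{\cos(u-u')+1}2=\cos^2\Big(v_i^\top\frac{g-g'}2\Big).
\]
Multiplying these inequalities proves the claim. The Pr\'ekopa--Leindler inequality for $f$ and its reflection now gives $\int f\le\int h=\E[\one_KF_T]$.
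\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
Apply Lemma~\ref{lem:cosine} to the columns of $V=B^{1/2}$, and put $Z_K=\E[\one_K\prod_i\cos s_i]$.

\emph{Step 1: the region outside $K$.} On $K$ every cosine is at least $1/\sqrt2$. Therefore, for $|T|\le2$,
\[
\E[e^{w^\top g}F_T]\le4e^{\|w\|^2/2}Z_K .
\]
Chernoff's bound gives $\E[\one_{K^c}F_T]\le4\xi Z_K$. For $j\in\{0,1,2\}$, the inequality $u^{2j}\le24\cosh u$ and homogeneity give $\E[(w^\top g)^{2j}F_T]=O(\|w\|^{2j}Z_K)$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:outside}
\E\big[\one_{K^c}|w^\top g|^jF_T\big]=O(\sqrt\xi)\,\|w\|^jZ_K\qquad(|T|\le2,\ j\le2).
\end{equation}

\emph{Step 2: a formula for the variance.} Let $a=b+V^\top w$. The identity $e^{-\|y\|^2/2}=\E e^{\im g^\top y}$ with $y=V\sigma-rw$ gives
\[
G(r):=2^{-n}\sum_\sigma e^{-\|V\sigma\|^2/2+r a^\top\sigma}
=\E\Big[e^{r^2\|w\|^2/2-\im r w^\top g}\prod_i\cosh(rb_i+\im s_i)\Big].
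\]
The vector $\sigma$ is symmetric, so $\Var(a^\top\sigma)=G''(0)/G(0)$. By Step 1, $G(0)=(1+O(\xi))Z_K$. Differentiating under the expectation gives $G''(0)=\E\Psi$, where
\begin{align*}
\Psi={}&\big(\|w\|^2+\|b\|^2-(w^\top g)^2\big)\prod_l\cos s_l+2(w^\top g)\sum_ib_i\sin s_i\prod_{l\ne i}\cos s_l\\
&-\sum_{i\ne j}b_ib_j\sin s_i\sin s_j\prod_{l\ne i,j}\cos s_l .
\end{align*}
By \eqref{eq:outside},
\[
\E[\one_{K^c}|\Psi|]=O(\sqrt\xi)(\|w\|+\|b\|_1)^2Z_K=O(d\sqrt\xi)(\|w\|^2+\|b\|^2)Z_K .
\]
On $K$, put $\tau_i=\tan s_i$ and $\Lambda=\diag(1+\tau_i^2)$. There we have $\Psi=\big(\|w\|^2+b^\top\Lambda b-(b^\top\tau-w^\top g)^2\big)\prod_l\cos s_l$. Let $\E_K$ denote expectation under the density $\one_K\varphi\prod_l\cos s_l/Z_K$. We have shown that
\begin{equation}
\label{eq:variance}
(1+O(\xi))\Var(a^\top\sigma)=\E_K\big[\|w\|^2+b^\top\Lambda b-(b^\top\tau-w^\top g)^2\big]+O(d\sqrt\xi)(\|w\|^2+\|b\|^2).
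\end{equation}
This density is even and is supported on the convex set $K$. Its negative logarithm has Hessian $I+V\Lambda V^\top\succeq I$.

\emph{Step 3: upper bound.} Brascamp--Lieb gives $\E_Ks_i^2\le2\kappa$. On $K$ we have $|\tau_i|\le\frac4\pi|s_i|$, so $\E_K\Lambda\preceq(1+3.3\kappa)I$. Dropping the negative square in \eqref{eq:variance} and using \eqref{eq:small}, we get
\[
\Var(a^\top\sigma)\le(1+4\kappa)(\|b\|^2+\|w\|^2).
\]
Minimize over all decompositions $a=b+V^\top w$ and apply \eqref{eq:leastnorm}.

\emph{Step 4: lower bound.} Take $w=0$ and $b=a$. The function $a^\top\tau$ is odd in $g$, with gradient $V\Lambda a$. By Brascamp--Lieb and the Woodbury identity,
\begin{align*}
\E_K\big[a^\top\Lambda a-(a^\top\tau)^2\big]
&\ge\E_K\,a^\top\big(\Lambda-\Lambda V^\top(I+V\Lambda V^\top)^{-1}V\Lambda\big)a\\
&=\E_K\,a^\top(\Lambda^{-1}+B)^{-1}a\;\ge\;a^\top(I+B)^{-1}a .
\end{align*}
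Since $\|B\|\le\tr B\le d$, we have $\|a\|^2\le2d\,a^\top(I+B)^{-1}a$. So \eqref{eq:variance} gives $\Var(a^\top\sigma)\ge(1-O(d^2\sqrt\xi))\,a^\top(I+B)^{-1}a$, and \eqref{eq:small} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
We suppress the argument $\eta$. Let $z,z'$ be independent samples from \eqref{eq:family}, and put $\bar z=(z+z')/2$ and $\sigma=(z-z')/2$. Their joint probability is proportional to
\[
\exp\big(2\eta^\top\bar z-\bar z^\top J\bar z-\sigma^\top J\sigma\big).
\]
Condition on $\bar z$, and let $S=\{i:\bar z_i=0\}$. Then $\sigma$ vanishes outside $S$. On $S$ it has the distribution in Lemma~\ref{lem:zero} with $B=2J_S$, where $J_S$ is the principal submatrix. Fix $a\in\R^d$ and put $q_S=a_S^\top(I+2J_S)^{-1}a_S$, with $q_\emptyset=0$. Since $U=2\,\E[\sigma\sigma^\top]$,
\begin{equation}
\label{eq:replica}
2(1-\kappa^2)\,\E q_S\le a^\top Ua\le2(1+4\kappa)\,\E q_S .
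\end{equation}
Note that $\Prob(i\in S)=\Prob(z_i\ne z_i')=\Gamma_{ii}/2$.

\emph{Upper bound.} Let $V=J^{1/2}$, let $V_S$ consist of its columns in $S$, and write $a=b+V^\top w$. Then $a_S=b_S+(\sqrt2V_S)^\top(w/\sqrt2)$, so \eqref{eq:leastnorm} gives $q_S\le\|b_S\|^2+\|w\|^2/2$. Therefore $2\,\E q_S\le b^\top\Gamma b+\|w\|^2$. Minimizing by \eqref{eq:leastnorm} proves the upper bound. In particular, $U\preceq(1+4\kappa)\Gamma$.

\emph{Lower bound.} The indicator vector $\one_S$ has entries $(1-z_iz_i')/2$. Write $\circ$ for the entrywise product. Independence of $z$ and $z'$ and the Schur product theorem give
\[
\Cov(\one_S)=\tfrac14\,U\circ(U+2mm^\top)\preceq\tfrac{1+4\kappa}4\,\Gamma\circ(U+2mm^\top)\preceq\tfrac{1+4\kappa}2\,\Gamma,
\]
where the last step uses $U_{ii}+2m_i^2\le2$.

Fix $y\in\R^d$ and define the random vector $u$ by $u_i=\one\{i\in S\}\,y_i/\Gamma_{ii}$. Then $\E u=y/2$ and $\E\|u\|^2=y^\top\Gamma^{-1}y/2$. The last display gives $\Cov(u)\preceq\frac{1+4\kappa}2\diag(y_i^2/\Gamma_{ii})$, so
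\[
\E[u^\top Ju]=\tfrac14y^\top Jy+\tr(J\Cov(u))\le\tfrac14y^\top Jy+\tfrac{\kappa(1+4\kappa)}2\,y^\top\Gamma^{-1}y .
\]
Because $u$ is supported on $S$, we have $q_S\ge2a^\top u-\|u\|^2-2u^\top Ju$. Hence
\[
2\,\E q_S\ge2a^\top y-\big(1+2\kappa(1+4\kappa)\big)\,y^\top(\Gamma^{-1}+J)y .
\]
Maximizing over $y$ and using \eqref{eq:replica} gives
\[
a^\top Ua\ge\frac{1-\kappa^2}{1+2\kappa(1+4\kappa)}\,a^\top(\Gamma^{-1}+J)^{-1}a .
\]
The fraction is at least $1/(1+4\kappa)$ for $\kappa\le1/10$.
\end{proof}

The next lemma converts covariance bounds into privacy and accuracy. Its first part is Lemma~2 of \citet{guo2023}, applied along a line of natural parameters.

\begin{lemma}
\label{lem:family}
Let $p_\eta(dz)=e^{\eta^\top z-A(\eta)}p(dz)$, where the finite measure $p$ has bounded support that affinely spans $\R^d$. Let $Q\succ0$ and $L_1,L_2\ge1$, and suppose that $\nabla^2A(\eta)\preceq L_1Q^{-1}$ for all $\eta$.
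\begin{enumerate}
\item[(i)] We have $D_\alpha(p_\eta\,\|\,p_{\eta'})\le\frac{L_1\alpha}2(\eta-\eta')^\top Q^{-1}(\eta-\eta')$.
\item[(ii)] Let $\calX$ be a convex subset of the interior of the convex hull of the support, and let $\eta(x)$ be the parameter with mean $x$. If $\nabla^2A(\eta(x))^{-1}\preceq L_2Q$ on $\calX$, then $x\mapsto p_{\eta(x)}$ $L_1L_2^2$-matches $\calG_{Q^{-1}}$ on $\calX$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taylor's theorem gives
\begin{equation}
\label{eq:taylor}
A(\eta+a)-A(\eta)-a^\top\nabla A(\eta)\le\tfrac{L_1}2\,a^\top Q^{-1}a .
\end{equation}
With $h=\eta-\eta'$, a direct calculation shows that
\[
(\alpha-1)D_\alpha(p_\eta\,\|\,p_{\eta'})=\big[A(\eta+(\alpha-1)h)-A(\eta)\big]+(\alpha-1)\big[A(\eta-h)-A(\eta)\big].
\]
Apply \eqref{eq:taylor} to both brackets. The linear terms cancel, which gives (i).

For (ii), inequality \eqref{eq:taylor} at $\eta(x)$ is the required bound on the moment generating function. The Jacobian of $x\mapsto\eta(x)$ is $\nabla^2A(\eta(x))^{-1}$. Integrating it along a segment gives $\eta(x)-\eta(x')=M(x-x')$ for a symmetric $M$ with $0\preceq M\preceq L_2Q$. The eigenvalues of $Q^{-1/2}MQ^{-1/2}$ lie in $[0,L_2]$, so $MQ^{-1}M\preceq L_2^2Q$. Now apply (i).
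\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rdp}]
Since $\Gamma\preceq I$, Theorem~\ref{thm:cov} allows $L_1=1+4\kappa$ in Lemma~\ref{lem:family}. Part (i) follows with $\eta-\eta'=Q(x-x')$. If the mean lies in $[-r,r]^d$, then $\Gamma^{-1}+J\preceq Q/(1-r^2)$. So Theorem~\ref{thm:cov} also allows $L_2=(1+4\kappa)/(1-r^2)$, which gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) Let $k=\lceil C_0\log(4d)/\gamma^2\rceil$ for a large absolute constant $C_0$, and let $\kappa=1/(\gamma k)\le\gamma/C_0$. Let $R=I_d\otimes\one_k^\top$ be the matrix that sums blocks of $k$ coordinates, so that $RR^\top=kI$. Put $J=\kappa R^\top\Sigma^{-1}R$. Its diagonal is at most $\kappa$. Since $\log k\le\sqrt k$,
\[
\kappa\log(2dk)\le\frac{\log(2d)}{\gamma k}+\frac1{\gamma\sqrt k}\le\frac1{C_0}+\frac1{\sqrt{C_0}}\le c .
\]
Thus $J$ is $\kappa$-admissible in dimension $dk$.

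On input $x\in[-1,1]^d$, sample $z\sim\overline\calM_J(\tilde x)$ with $\tilde x=R^\top x/(k\sqrt\kappa)$, and output $\sqrt\kappa Rz$. Each output coordinate takes one of $k+1$ fixed values. We have $\sqrt\kappa R\tilde x=x$, and $\|\tilde x\|_\infty\le r$ with $r^2=\gamma/k$. From $(I+J)R^\top=R^\top(I+\gamma^{-1}\Sigma^{-1})$ we get
\[
\kappa R(I+J)^{-1}R^\top=\Sigma_\gamma,\qquad
(\tilde x-\tilde x')^\top(I+J)(\tilde x-\tilde x')=(x-x')^\top\Sigma_\gamma^{-1}(x-x').
\]
By Theorem~\ref{thm:rdp}(ii), the mechanism $L$-matches $\calG_{\Sigma_\gamma}$ with $L=(1+4\kappa)^3(1-\gamma/k)^{-2}$. This is at most $1+\gamma$ when $C_0$ is large.

(ii) Now put $J=\Sigma^{-1}$ and $Q=I+J=\Sigma_1^{-1}$. Consider the densities on $(-1,1)^d$ given by
\[
p_\eta(y)\propto e^{-\Phi(y)}=\exp\big(\eta^\top y-y^\top Jy/2\big)\prod_i\cos^2(\pi y_i/2).
\]
We have $\nabla^2\Phi=J+\frac{\pi^2}2\diag(\sec^2(\pi y_i/2))\succeq Q$. By Brascamp--Lieb, $\Cov(y)\preceq Q^{-1}$ for every $\eta$.

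The density and its gradient vanish on the boundary of the cube. Integration by parts therefore gives $\E\nabla\Phi=0$, $\E[y\nabla\Phi^\top]=I$ and $\E[\nabla\Phi\nabla\Phi^\top]=\E\nabla^2\Phi$. The joint covariance matrix of $(y,\nabla\Phi)$ is positive semidefinite, so $\Cov(y)^{-1}\preceq\E\nabla^2\Phi$.

We bound the right side when the mean lies in $[-\frac12,\frac12]^d$. Write the marginal density of $y_i$ as $h(t)\cos^2(\pi t/2)$. The function $h$ is log-concave by Pr\'ekopa--Leindler. Also, $h(t)e^{J_{ii}t^2/2}$ is a mixture of exponentials in $t$, and hence log-convex. Thus $-1\le(\log h)''\le0$. It follows that
\[
h(t)=h(0)e^{\beta t}\omega(t),\qquad e^{-1/2}\le\omega(t)\le1\quad\text{on }[-1,1],
\]
for some $\beta\in\R$. As $\beta\to\pm\infty$, the mean of such a marginal tends to $\pm1$, uniformly in $\omega$. So $|\E y_i|\le\frac12$ forces $|\beta|=O(1)$, and then
\[
\E\sec^2(\pi y_i/2)=\frac{\int_{-1}^1h(t)\,dt}{\int_{-1}^1h(t)\cos^2(\pi t/2)\,dt}=O(1).
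\]
Hence $\Cov(y)^{-1}\preceq O(1)\,Q$. By Lemma~\ref{lem:family}(ii), the unbiased mechanism $x\mapsto y$ $O(1)$-matches $\calG_{Q^{-1}}$ on $[-\frac12,\frac12]^d$.

Finally, round $y$ to $z\in\{\pm1\}^d$ by the Gram--Schmidt walk with $V=(Q/2)^{1/2}$, whose columns have norm at most one. This is post-processing, so no R\'enyi divergence increases. Moreover, $\E[e^{a^\top(z-y)}\mid y]\le e^{40a^\top Q^{-1}a}$. Combining this with the bound for $y-x$ gives the first inequality of Definition~\ref{def:match}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Write $z_{-j}$ for all coordinates other than $j$, and put
\[
\mathcal E(\nu,\mu)=\sum_j\E_\nu\,\KL\big(\nu(\cdot\mid z_{-j})\,\|\,\mu(\cdot\mid z_{-j})\big).
\]
By the chain rule, resampling coordinate $j$ lowers the relative entropy by exactly the $j$-th term. By convexity, $\KL(\nu P\,\|\,\mu)\le\KL(\nu\,\|\,\mu)-\mathcal E(\nu,\mu)/d$. It therefore suffices to prove that $\KL(\nu\,\|\,\mu)\le\frac2\lambda\mathcal E(\nu,\mu)$. By continuity we may assume that $\nu$ has full support.

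\emph{The case $H=0$.} Let $x$ and $m$ be the means of $\nu$ and $\mu$, and let $A^*$ be the convex conjugate of $A$. The variational formula for relative entropy gives
\begin{equation}
\label{eq:dv}
\KL(\nu\,\|\,\mu)\ge\sup_a\big\{a^\top x-A(\eta+a)+A(\eta)\big\}=A^*(x)-A^*(m)-\nabla A^*(m)^\top(x-m).
\end{equation}
By Theorem~\ref{thm:cov}, $\nabla^2A^*(y)\succeq(1+4\kappa)^{-1}\diag(1/(1-y_i^2))$ on $(-1,1)^d$. This diagonal matrix is the Hessian of the negative entropy of independent bits with means $y_i$. Comparing Bregman divergences, we get
\[
\sum_i\KL(\nu_i\,\|\,\mu_i)\le(1+4\kappa)\KL(\nu\,\|\,\mu),
\]
where $\nu_i$ and $\mu_i$ are the marginals.

For $n\le d$, let $C_n$ be the least constant with $\KL\le C_n\mathcal E$ for all $\kappa$-admissible models on $n$ coordinates and all fields. Then $C_1=1$. Conditioning on one coordinate gives a $\kappa$-admissible model on the remaining ones. Apply the chain rule to each coordinate and sum:
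\begin{align*}
n\,\KL(\nu\,\|\,\mu)&=\sum_i\KL(\nu_i\,\|\,\mu_i)+\sum_i\E_\nu\,\KL\big(\nu(\cdot\mid z_i)\,\|\,\mu(\cdot\mid z_i)\big)\\
&\le(1+4\kappa)\KL(\nu\,\|\,\mu)+(n-1)C_{n-1}\mathcal E(\nu,\mu).
\end{align*}
Thus $C_n\le C_{n-1}/(1-\frac{4\kappa}{n-1})$, and $C_d\le\exp(8\kappa(1+\log d))\le e^{16c}\le2$.

\emph{General $H$.} Under both $\nu$ and $\mu$, adjoin a variable $g$ with conditional law $\mathcal N(H^{1/2}z,I)$ given $z$. Denote its marginal densities by $\nu_g$ and $\mu_g$. Under $\mu$, the law of $z$ given $g$ is \eqref{eq:family} with field $\eta+H^{1/2}g$, and
\[
\mu_g\propto\exp\big(-\|g\|^2/2+A(\eta+H^{1/2}g)\big).
\]
Theorem~\ref{thm:cov} and the assumption on $H$ give $H^{1/2}UH^{1/2}\preceq(1-\lambda)I$ at every field. So $\mu_g$ satisfies the log-Sobolev inequality with parameter $\lambda$. Direct differentiation gives
\[
\nabla\log(\nu_g/\mu_g)=H^{1/2}\big(\E_\nu[z\mid g]-\E_\mu[z\mid g]\big).
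\]
Apply the inequality in \eqref{eq:dv} to the conditional laws, with $a$ in the range of $H^{1/2}$, and use the same covariance bound. This shows that the squared norm of the last vector is at most $2(1-\lambda)\KL(\nu(\cdot\mid g)\,\|\,\mu(\cdot\mid g))$. Put $\Delta=\E_\nu\,\KL(\nu(\cdot\mid g)\,\|\,\mu(\cdot\mid g))$. The chain rule and the log-Sobolev inequality give
\[
\KL(\nu\,\|\,\mu)=\KL(\nu_g\,\|\,\mu_g)+\Delta\le\frac{1-\lambda}\lambda\Delta+\Delta=\frac\Delta\lambda .
\]
By the first case, $\Delta\le2\,\E_\nu\,\mathcal E(\nu(\cdot\mid g),\mu(\cdot\mid g))$. Given $z_{-j}$, the channel from $z_j$ to $g$ is the same under both laws. So the chain rule shows that conditioning further on $g$ cannot increase the expected relative entropy of $z_j$. Hence $\Delta\le2\,\mathcal E(\nu,\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $n=k^2$ and $\kappa=\pi^2/\log k=3\pi^2/\log d$, and put $q=e^{-\pi^2/(2\kappa)}=k^{-1/2}$. Split the coordinates into $n$ blocks of size $k$. Let $Y_1,\dots,Y_n$ be the block sums of $z$, and let $\bar Y$ be their average. Define
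\[
J=\kappa\,(I_n-\one_n\one_n^\top/n)\otimes\one_k\one_k^\top,\qquad\text{so that}\quad z^\top Jz=\kappa\sum_j(Y_j-\bar Y)^2 .
\]
This matrix is positive semidefinite, has diagonal at most $\kappa$, and satisfies $J\one=0$.

Sample $z$ at $\eta=0$, and then sample $u\sim\mathcal N(\bar Y,1/(\kappa n))$. The joint weight is $\prod_je^{-\kappa(Y_j-u)^2/2}$. So $u$ has density proportional to $F(u)^n$, where
\[
F(u)=\sqrt{\frac{2\kappa}\pi}\sum_{s\text{ odd}}b(s)\,e^{-\kappa(s-u)^2/2},\qquad
b(s)=\binom k{(k+s)/2}\Big/\binom k{(k+1)/2}.
\]
For $|s|=2j+1\le k$ and $h=(k+1)/2$ we have $b(s)=\prod_{l=1}^j\frac{h-l}{h+l}\ge1-j(j+1)/h$. Hence $1-s^2/(2k)\le b(s)\le1$, and this also holds for $|s|>k$, where $b(s)=0$. For $|u|\le2$, replacing $b$ by $1$ therefore changes $F(u)$ by $O(1/(\kappa k))=o(q)$. Poisson summation gives, uniformly for $|u|\le2$,
\[
F(u)=1+2\sum_{l\ge1}(-1)^lq^{l^2}\cos(\pi lu)+o(q)=1-2q\cos(\pi u)+o(q).
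\]
Thus $F\le1+o(q)$ on $[-\frac12,\frac12]$, while $F\ge1+q-o(q)$ on $[\frac23,\frac43]$. Since $nq=\sqrt d$, for large $k$ we get $\Prob(|u|\le\frac12)\le\frac32e^{-\sqrt d/2}$. The difference $u-\bar Y$ is independent of $z$ and its variance tends to zero. Therefore
\begin{equation}
\label{eq:bottleneck}
\Prob(|\bar Y|\le\tfrac14)\le2e^{-\sqrt d/2}.
\end{equation}

By symmetry $\E\bar Y=0$, so $\one^\top U(0)\one=n^2\,\E\bar Y^2\ge n^2/32=d^{4/3}/32$. The input $t\one$ has natural parameter $(I+J)t\one=t\one$. Its order-$\alpha$ divergence from the input $0$ is $\frac\alpha2t^2\,\one^\top U(0)\one+o(t^2)$, whereas the Gaussian mechanism has divergence $\frac\alpha2t^2d$.

Finally, one Glauber step changes $\bar Y$ by at most $2/n$. The set $\{\bar Y>\frac14\}$ has probability between $\frac13$ and $\frac12$, and the chain can leave it only by entering the set in \eqref{eq:bottleneck}. Its conductance is therefore $O(e^{-\sqrt d/2})$, which gives the bound on the mixing time.
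\end{proof}

\end{document}
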